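# The Exact Error of Maximum Entropy Approximations to Sampling Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the leading term of the error made when the density of a standardized sum of $n$ iid random vectors is replaced by the maximum entropy (maxent) density built from its moments up to order $2K$, $K\ge2$. We assume that these moments are finite and that some sum has a bounded density. The total variation error is $o(n^{1-K})$ if and only if the Taylor polynomial of degree $2K$ of the formal Cramér rate function is nonnegative. Otherwise its order is exactly $n^{1-K}$, with a leading term given by a convex projection. In the nonnegative case, one more moment gives the rate $n^{1/2-K}$ with an explicit coefficient. The same results hold uniformly in dimensions one and two, but can fail uniformly in dimension 14 and above. They correct and sharpen the main theorem of Wu and Wang (2006), to which the lognormal distribution is a counterexample. We also show that a suitable bounded support removes the nonnegativity condition in every dimension.

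## 1 Introduction

When the normal approximation to a statistic is too crude, the usual remedy is to bring in its higher moments. Let $Y_1,\dots,Y_n$ be iid with mean zero, variance one and cumulants $\kappa_j$, and let $f_n$ be the density of $X_n=n^{-1/2}\sum Y_i$. If $f_n$ is bounded for some $n$, the Edgeworth expansion based on $2K$ moments approximates it with error $o(n^{1-K})$. That expansion can be negative. Field and Hampel (1982) move the correction terms into the exponent, which gives a positive function but not always an integrable one.

Wu and Wang (2006) propose the maxent density $f_n^*$, the exponential of a polynomial of degree $2K$ whose first $2K$ moments are those of $X_n$. They assume $2K+1$ moments, and that both $f_n^*$ and the exponential Edgeworth expansion exist and are integrable. Their Theorem 1 states that

$$\sup_x|f_n(x)-f_n^*(x)|=o(n^{1-K}).\tag{1}$$

In this paper we determine when (1) holds and what the error is. Take $K=2$, and suppose that $EY_1^4<\infty$ and some $f_n$ is bounded. Write $\phi$ for the standard normal density and $H_k$ for the Hermite polynomials. We prove that, uniformly in $x$,

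$$f_n-f_n^*=\frac{(\kappa_4-\frac83\kappa_3^2)_+}{24\,n}\,H_4\phi+o(n^{-1}).\tag{2}$$

If $\kappa_4\le\frac83\kappa_3^2$ and the fifth moment is finite, then

$$f_n-f_n^*=\frac{\kappa_5-10\kappa_3\kappa_4+15\kappa_3^3}{120\,n^{3/2}}\,H_5\phi+o(n^{-3/2}).\tag{3}$$

The hypotheses of Wu and Wang allow $\frac83\kappa_3^2<\kappa_4<3\kappa_3^2$, and (2) shows that (1) is false in that range. Where (1) is true, (3) improves it by a factor $n^{-1/2}$ under their moment condition.

Our main theorem gives the analogues of (2) and (3) in total variation for every $K\ge2$ and every dimension, and says when they are known to be uniform. It does not assume that a moment-matching density exists. Under stronger moment conditions we also obtain the leading terms of the Kullback-Leibler distance and of the relative error in the tails.

Section 2 reviews earlier work and fixes notation. Section 3 states the results on the whole space, and Section 4 treats bounded supports and general statistics. Examples and conclusions follow in Sections 5 and 6. The proofs are in Appendix A.

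## 2 Background

The maxent principle is due to Jaynes (1957). Barron and Sheu (1991) give rates for a fixed density on a compact interval as the number of moments grows. For sums, Harremoës (2005) interprets the Edgeworth expansion as a linearization of the maxent density, and Chavez and Kleeman (2016) develop perturbation series for nearly normal maxent densities. With two moments the maxent density is $\phi$. For that case Bobkov, Chistyakov and Götze (2013) expand the Kullback-Leibler distance $D(f_n\|\phi)=\int f_n\log(f_n/\phi)$. For $K\ge2$, the strongest rate statement we know of is (1).

On an unbounded domain the moment equations may have no solution (Junk 1998, 2000; Hauck, Levermore and Tits 2008). Near the exceptional moments the maxent density develops a small distant bump, as described by Boccelli, Giroux and McDonald (2024). We shall see that such a bump causes the first term of (2).

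To cover the exceptional moments we use the standard dual formulation. Let $m=2K$, and let $\mathcal P$ be the space of polynomials of degree at most $m$ on $\mathbb R^d$. We define $f_n^*=e^{-U^*}$, where $U^*$ minimizes

$$\Lambda(U)=E\,U(X_n)+\int e^{-U(x)}dx,\qquad U\in\mathcal P.\tag{4}$$

Varying the constant term shows that $f_n^*$ is a probability density. It maximizes the expected log-likelihood in the family. Put $\psi(u)=e^{-u}-1+u\ge0$. If a density $e^{-V}$ with $V\in\mathcal P$ matches the moments of $X_n$ up to order $m$, then $\Lambda(U)-\Lambda(V)=\int e^{-V}\psi(U-V)\ge0$. Hence $f_n^*$ is the classical maxent density whenever the latter exists.

We write $\|P\|^2=\int P^2\phi$. A *form* is a homogeneous polynomial. For a form $Q=\sum q_\alpha x^\alpha$ of degree $k$, define $H_Q$ by $H_Q\phi=Q(-\partial)\phi$. Then $H_Q-Q$ has degree at most $k-2$, $H_Q$ is orthogonal to all polynomials of degree below $k$, and $\|H_Q\|^2=\sum\alpha!\,q_\alpha^2$.

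Suppose $Y_1\in\mathbb R^d$ is standardized and $E|Y_1|^s<\infty$. Let $k!\,\Gamma_k(z)$ be the $k$th cumulant of $z\cdot Y_1$, and put $\Gamma=|z|^2/2+\Gamma_3+\dots+\Gamma_s$. Near the origin, the inverse of $\nabla\Gamma$ is the gradient of a series $J_2+J_3+\cdots$, where $J_k$ is a form of degree $k$. For $k\le s$, $J_k$ depends only on $\Gamma_3,\dots,\Gamma_k$, and does so polynomially. For example,

$$J_2=\tfrac12|t|^2,\qquad J_3=-\Gamma_3,\qquad J_4=\tfrac12|\nabla\Gamma_3|^2-\Gamma_4.\tag{5}$$

Set $I_k=J_2+\dots+J_k$. If $Y_1$ has an exponential moment, $I_k$ is the Taylor polynomial of Cramér's rate function $I$.

## 3 Asymptotic properties

Unless stated otherwise, the $Y_i$ are iid in $\mathbb R^d$ with mean zero and identity covariance, $m=2K\ge4$, $E|Y_1|^m<\infty$, and some $X_n$ has a bounded density. Then $X_n$ has a continuous density $f_n$ for large $n$. All statements concern large $n$, and the positive constants $c,C,N$ do not depend on $n$.

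Put $\varepsilon=n^{-1/2}$, $\tau=\varepsilon^{s-2}$ and $B=\{|x|\le\log n\}$. The Edgeworth expansion $g_{n,s}$ consists of the terms up to order $\varepsilon^{s-2}$ of the formal series

$$G=\exp\Big\{\sum_{k=3}^s\varepsilon^{k-2}\Gamma_k(-\partial)\Big\}\phi .$$

We start from two lemmas. The first is Theorems 19.2 and 19.5 of Bhattacharya and Ranga Rao (1976).

**Lemma 1.** *If $E|Y_1|^s<\infty$ for an integer $s\ge3$, then $(1+|x|^s)(f_n-g_{n,s})=o(\tau)$, both uniformly and in $L^1(\mathbb R^d)$.*

The second is a local version of the exponential expansions of Daniels (1954) and Field and Hampel (1982).

**Lemma 2.** *Let $m\le s\le m+2$ and $E|Y_1|^s<\infty$. Then $\int Pg_{n,s}=E\,P(X_n)$ for all $P\in\mathcal P$. There are $r_n\in\mathcal P$ with bounded coefficients such that $W(x)=nI_s(\varepsilon x)+r_n(\varepsilon x)$ satisfies*

$$|e^{-W}-g_{n,s}|\le C\varepsilon\tau(1+|x|)^N\phi\quad\text{on }B.$$

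The restriction to $B$ matters. For $s=m$, the function $e^{-W}$ is exponentially large at $x=t\sqrt n$ whenever $I_m(t)<0$, even if it is integrable. This is where Lemma 2 of Wu and Wang fails. A probability density must alter the exponent to remove the negative values.

Consider therefore

$$\mathcal C=\{Q\text{ a form of degree }m:\ I_m+Q\ge0\text{ on }\mathbb R^d\}.\tag{6}$$

This set is closed and convex, and it contains all large multiples of $|t|^m$. Let $Q^*$ be its unique element minimizing $\|H_Q\|$. Thus $Q^*=0$ exactly when $I_m\ge0$. For $d=1$,

$$Q^*=q\,t^m,\qquad q=\Big(\sup_{t\ne0}\frac{-I_m(t)}{t^m}\Big)_+.\tag{7}$$

**Theorem 1.** *The minimizer in (4) exists and is unique. Suppose that $E|Y_1|^s<\infty$, and that $s$ and $R$ are as in one of the following cases.*

- *(a) $s=m$ and $R=Q^*$. No further condition is needed.*
- *(b) $s=m+1$ and $R=-J_{m+1}$, provided $I_m\ge0$ on $\mathbb R^d$.*
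- *(c) $s=m+2$ and $R=-J_{m+2}$, provided $J_{m+1}=0$ and $I_m(t)\ge\delta|t|^m$ on $\mathbb R^d$ for some $\delta>0$.*

*Then*

$$f_n-f_n^*=n^{1-s/2}H_R\,\phi+o(n^{1-s/2})\tag{8}$$

*in $L^1(\mathbb R^d)$, and uniformly on $|x|\le a\sqrt n$ for each fixed $a$. The expansion is uniform on $\mathbb R^d$ if $d\le2$ or if the form $J_m+Q^*$ is positive definite. In the latter case $f_n^*$ matches all moments of $X_n$ up to order $m$.*

The condition $J_{m+1}=0$ holds for symmetric distributions. For $d=1$ and $R=\theta x^s$, integrating (8) gives the uniform expansion of the distribution functions,

$$F_n-F_n^*=-\theta\,n^{1-s/2}H_{s-1}\phi+o(n^{1-s/2}).\tag{9}$$

The next theorem characterizes (1). It also shows that, when (1) fails, no other choice of coefficients can restore it.

**Theorem 2.** *The following are equivalent.*

- *(i) $I_m\ge0$ on $\mathbb R^d$.*
- *(ii) $\int|f_n-f_n^*|=o(n^{1-K})$.*
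- *(iii) There are probability densities $e^{-U_n}$ on $\mathbb R^d$, with $U_n\in\mathcal P$, such that $\liminf n^{K-1}\sup_{|x|\le1}|f_n-e^{-U_n}|=0$.*

*For $d\le2$ they are equivalent to (1). For $d=1$ they are also equivalent to $\sup|F_n-F_n^*|=o(n^{1-K})$.*

Wu and Wang show that $f_n^*$ minimizes the Kullback-Leibler distance within its family. We can evaluate the minimum.

**Theorem 3.** *In each case of Theorem 1, if also $E|Y_1|^{2s-2}<\infty$, then*

$$D(f_n\|f_n^*)=\tfrac12\|H_R\|^2\,n^{2-s}+o(n^{2-s}).$$

Read at $K=d=1$, cases (b) and (c) give the terms $\kappa_3^2/(12n)$ and $\kappa_4^2/(48n^2)$ of Bobkov, Chistyakov and Götze (2013), under their moment conditions. Case (a) has no counterpart at $K=1$.

**Theorem 4.** *In each case of Theorem 1, suppose also that $Ee^{c|Y_1|}<\infty$ for some $c>0$. Put $\xi_n=n^{1/2-1/s}$. Then, uniformly for $y$ in compact sets,*

$$f_n(\xi_ny)/f_n^*(\xi_ny)\to e^{R(y)}.$$

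The relative error thus vanishes for $|x|=o(\xi_n)$, and this range is sharp if $R\ne0$. For $K=2$ in case (b) the range is $o(n^{3/10})$.

Finally, the uniform statement of Theorem 1 needs some restriction.

**Theorem 5.** *Let $K=2$ and $d\ge14$. There is a distribution with a bounded density and Gaussian tails for which $f_n^*$ matches all moments of $X_n$ up to order four, and yet $\sup f_n^*\ge c\,n^{(d-13)/2}\to\infty$.*

## 4 Support adjustment

We first locate the source of the error in (2).

**Proposition 1.** *Let $d=1$, $K=2$, $\kappa_3\ne0$ and $\kappa_4>\frac83\kappa_3^2$. For $0<\eta<6/|\kappa_3|$,*

$$\int_{|x/\sqrt n-6/\kappa_3|\le\eta}f_n^*(x)\,dx\sim\Big(\kappa_4-\frac83\kappa_3^2\Big)\Big(\frac{\kappa_3}{6}\Big)^4n^{-3}.$$

A mass of order $n^{-3}$ therefore takes an amount of order $1/n$ of the fourth moment away from the center. This suggests cutting the support before the bump. Bounded supports are a known way to ensure existence (Junk 2000). The next theorem shows which radii also ensure accuracy.

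Restrict the integral in (4) to $S=\{|x|\le b_n\}$, and put $f_n^*=0$ off $S$. We take either $b_n=\rho\sqrt n$ with $0<\rho<\infty$, or $\log n\le b_n=o(\sqrt n)$, in which case we set $\rho=0$. Let $\Omega=\{|t|\le\rho\}$.

**Theorem 6.** *The adjusted density exists, is unique, and matches all moments of $X_n$ up to order $m$. Replace $\mathbb R^d$ by $\Omega$ in (6) and in conditions (b) and (c). Then, in each case of Theorem 1 and for every $d$, (8) holds in $L^1(\mathbb R^d)$ and uniformly on $\mathbb R^d$.*

So the error is $o(n^{1-K})$ exactly when $I_m\ge0$ on $\Omega$. For $\rho=0$ the positivity conditions are empty. The single choice $b_n=n^{1/3}$ therefore gives error $o(n^{1-K})$ for every distribution satisfying our standing assumptions. It gives $O(n^{1/2-K})$ with $2K+1$ moments, and $O(n^{-K})$ for symmetric distributions with $2K+2$ moments.

These results extend beyond sums.

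**Theorem 7.** *Let $m\le s\le m+2$, and let $X_n$ be any random vectors with mean zero, identity covariance and finite $s$th moments. Suppose that for $3\le k\le s$ the $k$th cumulant of $z\cdot X_n$ is $k!\,\varepsilon^{k-2}\Gamma_{n,k}(z)$, where $\Gamma_{n,k}=\Gamma_k+O(1/n)$. Define $g_{n,s}$ from the $\Gamma_{n,k}$, and $J_k$ from the $\Gamma_k$. Then Theorems 1 and 6 hold with $g_{n,s}$ in place of $f_n$.*

Hence (8) holds for any such statistic whose Edgeworth expansion has error $o(\tau)$ in the norm concerned.

## 5 Examples

The examples are exact evaluations of (8), using the formulas in Appendix B. All distributions are standardized.

*Gamma.* Shapes $\nu=1$ and $\nu=1/2$ give the first two experiments of Wu and Wang. Here $I_{2K}\ge0$ for every $K$ and $\nu$, so

$$f_n-f_n^*=\frac{(\nu n)^{1/2-K}}{2K+1}H_{2K+1}\phi+o(n^{1/2-K}).$$

*Lognormal.* For $e^Z$ with $Z$ standard normal, $\kappa_3^2\approx38.25$ and $\kappa_4\approx110.94$, so $\kappa_4/\kappa_3^2\approx2.90$. Take $K=2$. The exponential Edgeworth expansion is integrable because $\kappa_4<3\kappa_3^2$. The moment-matching density exists because $J_4+Q^*=\kappa_3^2t^4/72$. All hypotheses of Wu and Wang hold, but

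$$n(f_n-f_n^*)\to qH_4\phi,\qquad q\approx0.372 .$$

This contradicts their Theorem 1 and, by (9), their Theorem 2.

*Student's $t$ with 10 degrees of freedom.* This is their third experiment. Take $K=2$. On the whole line the error is $H_4\phi/(24n)+o(1/n)$. Here $I_4=t^2/2-t^4/24$ and $J_5=J_6=0$. The support adjustment with any $\rho<\sqrt{12}$ therefore reduces the error to $o(n^{-2})$.

## 6 Conclusion

For sums with $2K$ moments and eventually bounded densities, the polynomial $I_{2K}$ decides whether the maxent approximation attains the Edgeworth order in total variation. If this polynomial takes negative values, the leading error comes from the smallest form of degree $2K$ that removes them. A support whose radius is at least $\log n$ and is $o(\sqrt n)$ avoids the loss. We have not determined the least dimension in which the uniform version of (8) can fail on the whole space. For $K=2$ it lies between 3 and 14.

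## Appendix A

We write $g=g_{n,s}$, and call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. Off $B$, a polynomial of bounded degree with bounded coefficients, multiplied by $\phi$, is negligible both uniformly and in $L^1$.

**Proof of Lemma 2.** The Fourier transform of $G$ is $\exp\{-|z|^2/2+\sum\varepsilon^{k-2}\Gamma_k(iz)\}$. For $j\ge1$, its coefficient of $\varepsilon^j$ is $O(|z|^{j+2})$ at zero. The terms omitted from $g$ thus do not affect derivatives of order at most $s$ at zero. This proves the moment identity.

Write formally $G=\phi\exp(-\sum_{j\ge1}\varepsilon^jL_j)$, with polynomials $L_j$. Put $w=-\nabla G/G=\sum_{j\ge0}\varepsilon^jw_j$, so that $w_0=x$ and $w_j=\nabla L_j$. Commuting $x$ with the operator that defines $G$, and using $x\phi=-\nabla\phi$, gives

$$xG=-\nabla G+\sum_k\varepsilon^{k-2}(\nabla\Gamma_k)(-\partial)G.$$

Since $G^{-1}(-\partial)G=w-\partial$ as operators,

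$$x=w+\sum_{k=3}^s\varepsilon^{k-2}(\nabla\Gamma_k)(w-\partial)\,1 .$$

We claim that $w_j$ is the sum of a homogeneous part $v_j$ of degree $j+1$ and a part of degree at most $j-1$. Argue by induction on $j$. The coefficient of $\varepsilon^j$ in the $k$th term is a combination of products of $k-1$ factors. Each factor is a derivative or a component of some $w_i$, and the indices $i$ add up to $j-k+2<j$. Products of the $v_i$ alone are homogeneous of degree $j+1$. A derivative, or the lower part of a $w_i$, reduces the degree by at least two. This proves the claim.

It also shows that $v=\sum\varepsilon^jv_j$ solves $x=v+\sum\varepsilon^{k-2}\nabla\Gamma_k(v)$, that is, $\varepsilon x=\nabla\Gamma(\varepsilon v)$. Hence $v_j=\nabla J_{j+2}$, and $L_j-J_{j+2}$ has degree at most $j$.

Set $W=-\log\phi+\sum_{j=1}^{s-2}\varepsilon^jL_j$. Each $\varepsilon^j(L_j-J_{j+2})$ is a polynomial in $\varepsilon x$ with bounded coefficients and degree at most $s-2\le m$. So $W$ has the stated form. As a function of $\varepsilon$, the ratio $e^{-W}/\phi$ has Taylor polynomial $g/\phi$ of order $s-2$. For $x\in B$ its next derivative is at most $C(1+|x|)^N$ in absolute value on $[0,n^{-1/2}]$, because the exponent is uniformly $o(1)$ there. Taylor's theorem finishes the proof. ∎

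We treat Theorems 1 and 6 together, letting $\rho=\infty$ stand for $S=\Omega=\mathbb R^d$. Put $T=0$ in case (a), and $T=J_s$ in cases (b) and (c). Every member of $\mathcal P$ can be written uniquely as

$$U_P=W+\tau(P-T)=nI_m(\varepsilon x)+r_n(\varepsilon x)+\tau P(x),\qquad P\in\mathcal P.\tag{10}$$

Let $P_{[m]}$ denote the part of $P$ of degree $m$. Let $P^*=T+H_R$. In case (a), $P^*=H_{Q^*}$. In cases (b) and (c), $P^*=J_s-H_{J_s}$ has degree at most $s-2$ and is the orthogonal projection of $T$ on $\mathcal P$.

The key step is a convexity argument of the kind used by Pollard (1991). Here the tail integral turns into the constraint (6).

**Lemma 3.** *In each case, $\Lambda$ has a unique minimizer $U^*=U_{P_n}$. Moreover $P_n\to P^*$ and $\int_{S\setminus B}f_n^*=o(\tau^2)$.*

**Proof.** *Step 1: the center.* By the moment identity, $\Lambda(U_P)=c_n+\tau^2M_n(P)$, where $c_n$ does not depend on $P$ and

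$$M_n=A_n+\tau^{-2}Z_n,\qquad Z_n(P)=\int_{S\setminus B}e^{-U_P},$$

$$A_n(P)=\tau^{-1}\Big(\int Pg-\int_BPe^{-W}\Big)+\tau^{-2}\int_Be^{-W}\psi\big(\tau(P-T)\big).$$

The function $A_n$ is convex. Let $P$ range over a bounded set. The first term of $A_n$ is $O(\varepsilon)$ by Lemma 2. On $B$ we have $e^{-W}/\phi\to1$ and $\tau(P-T)\to0$ uniformly. Since $\psi(u)\sim u^2/2$ at zero,

$$A_n(P)\to\tfrac12\|P-T\|^2\quad\text{uniformly on bounded sets.}\tag{11}$$

*Step 2: the tails.* For $P$ in a bounded set, $\tau|P(x)|\le C+C|x|^2|\varepsilon x|^{m-2}$. Hence (10) gives a $t_0>0$ such that

$$U_P(x)\ge|x|^2/4-C\qquad\text{for }|\varepsilon x|\le t_0.\tag{12}$$

For $|t|$ bounded away from zero, (10) also gives

$$\varepsilon^2U_P(t/\varepsilon)=I_m(t)+\varepsilon^{s-m}P_{[m]}(t)+O\big((\varepsilon^2+\varepsilon^{s-m+1})|t|^m\big).\tag{13}$$

Fix $\eta>0$ and take $P=P^*+\eta|x|^m$. For $t\in\Omega$ with $|t|\ge t_0$, the right side of (13) is at least

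- $(\eta-C\varepsilon)|t|^m$ in case (a);
- $(\eta\varepsilon-C\varepsilon^2)|t|^m$ in case (b), where $P^*_{[m]}=0$;
- $(\delta-C\varepsilon^2)|t|^m$ in case (c).

In all cases $U_P(t/\varepsilon)\ge\frac12\eta\sqrt n\,|t|^m$ there. If $\rho=0$, then $S$ eventually has no point with $|\varepsilon x|\ge t_0$. Together with (12), this shows that $Z_n(P)$ is negligible. Letting $\eta\downarrow0$, we obtain

$$\limsup_n\ \inf M_n\le\mu:=\tfrac12\|P^*-T\|^2.\tag{14}$$

*Step 3: existence.* Choose a sphere about $P^*$ on which $\frac12\|P-T\|^2>\mu+2$. By (11), $A_n>\mu+1$ on the sphere and $A_n(P^*)<\mu+1$. By convexity, $M_n\ge A_n>\mu+1$ outside the sphere. Fatou's lemma shows that $M_n$ is lower semicontinuous. By (14) it attains its minimum at a point $P_n$ inside the sphere. This point is unique, since $\Lambda$ is strictly convex where it is finite.

*Step 4: the limit.* Let $P_n\to\bar P$ along a subsequence. By (11) and (14), along that subsequence,

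$$\tfrac12\|\bar P-T\|^2+\limsup\tau^{-2}Z_n(P_n)\le\tfrac12\|P^*-T\|^2.\tag{15}$$

In cases (b) and (c), the projection property forces $\bar P=P^*$.

In case (a), put $Q=\bar P_{[m]}$. Suppose that $I_m+Q$ is negative at a point of $\Omega$. That point is nonzero, so $\rho>0$, and $I_m+Q\le-2c$ on a closed ball of positive radius in $\Omega\setminus\{0\}$. By (13), $U_{P_n}(t/\varepsilon)\le-cn$ on this ball. Thus $Z_n(P_n)\to\infty$, contradicting (15). Hence $Q\in\mathcal C$, and

$$\|\bar P\|^2=\|H_Q\|^2+\|\bar P-H_Q\|^2\ge\|H_{Q^*}\|^2 ,$$

with equality only if $\bar P=H_{Q^*}$. So again $\bar P=P^*$.

It follows that $P_n\to P^*$, and (15) gives $Z_n(P_n)=o(\tau^2)$. ∎

**Proof of Theorems 1 and 6.** On $B$ we have $f_n^*=e^{-W}e^{-\tau(P_n-T)}$, and $P_n-T\to H_R$. Lemma 2 therefore gives

$$|g-f_n^*-\tau H_R\phi|\le o(\tau)(1+|x|)^N\phi\quad\text{on }B.\tag{16}$$

Off $B$, the functions $g$ and $H_R\phi$ are negligible, and $f_n^*$ has mass $o(\tau^2)$. With Lemma 1 this proves (8) in $L^1$.

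Write $U^*(x)=nV_n(\varepsilon x)$. By (10) and Lemma 3,

$$V_n\to I_m+Q^*\quad\text{coefficientwise},\tag{17}$$

where $Q^*=0$ in cases (b) and (c). If $S$ is bounded, or if $U^*_{[m]}$ is positive definite, then $\Lambda$ is finite and smooth near $U^*$. Its gradient vanishes there, which means that the moments match. By (17) this applies when $J_m+Q^*$ is positive definite.

For the uniform statements it remains to show that $f_n^*=o(\tau)$ off $B$ in the stated ranges. We have $\nabla U^*(0)=O(1)$ by (10), and $|\nabla^2U^*(x)|\le C(1+\varepsilon|x|)^{m-2}$ by (17). If the average of $U^*$ over a set $\Delta\subset S$ is at most $U^*(x)+C$, Jensen's inequality gives

$$f_n^*(x)\le\frac{C}{\operatorname{vol}\Delta}\int_\Delta f_n^*.\tag{18}$$

First let $x\in S$ with $\log n<|x|\le a\sqrt n$. Take

$$\Delta=\{x-\sigma x/|x|^2+y:\ 1\le\sigma\le2,\ y\perp x,\ |y|\le1\}.$$

Its volume is $c/|x|$, and its points have norm between $|x|-1$ and $|x|$. Hence $\Delta\subset S$, and $\int_\Delta f_n^*=o(\tau^2)$ by Lemma 3 and (16). In this range the Hessian is bounded and $|\nabla U^*(x)|\le C|x|$. In the Taylor expansion of $U^*$ about $x$, the term linear in $y$ averages to zero and the other increments are bounded. So (18) gives $f_n^*(x)=o(\sqrt n\,\tau^2)=o(\tau)$. This covers all of $S\setminus B$ when $\rho<\infty$.

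Next let $\rho=\infty$ and let $J_m+Q^*$ be positive definite. By (17), $f_n^*\le e^{-cn}$ on $|x|\ge a\sqrt n$ for large $a$.

Finally let $\rho=\infty$ and $d\le2$. The right derivative of $\Lambda$ at $U^*$ in the direction $|x|^m$ is nonnegative. By monotone convergence, $\int|x|^mf_n^*\le E|X_n|^m=\int|x|^mg$. Then (16) yields $\int_{B^c}|x|^mf_n^*=O(\tau)$. For $|x|\ge\sqrt n$, let $\Delta$ be the ball about $x$ of radius $(\varepsilon|x|)^{-(m-2)/2}$. The linear term again averages to zero, and the Hessian bound controls the remainder. As $d(m-2)/2\le m$, (18) gives

$$f_n^*(x)\le C(\varepsilon|x|)^m\int_\Delta f_n^*\le C\varepsilon^m\int_{B^c}|y|^mf_n^*(y)\,dy=o(\tau).\qquad∎$$

**Proof of Theorem 2.** Case (a) of Theorem 1 and (9) give everything except that (iii) implies (i). Assume (iii) and take $s=m$. By Lemmas 1 and 2, $U_n-W=o(\tau)$ uniformly on the unit ball along a subsequence. All norms on $\mathcal P$ are equivalent, so $U_n=U_{P'_n}$ with $P'_n\to0$ along that subsequence. If $I_m$ were negative somewhere, (13) would give $\int e^{-U_n}\to\infty$, as in Step 4. This is impossible. ∎

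**Proof of Theorem 3.** Put $\chi(u)=u\log u-u+1\ge0$, so that $D(f_n\|f_n^*)=\int f_n^*\chi(f_n/f_n^*)$. Let $\tilde g=g_{n,2s-2}$. Since $m\le2s-2$, Lemma 1 gives

$$\int(1+|x|^m)|f_n-\tilde g|=o(\tau^2).\tag{19}$$

The $f_n$ are uniformly bounded, and $U^*$ has bounded coefficients. Off $B$ we therefore have $0\le f_n^*\chi(f_n/f_n^*)\le C|x|^mf_n+f_n^*$. By (19) and Lemma 3, this region contributes $o(\tau^2)$.

Estimate (16) also holds with $\tilde g$ in place of $g$, for a larger $N$. In particular $\tilde g/f_n^*\to1$ and $f_n^*/\phi\to1$ uniformly on $B$. Since $\chi(1+u)\sim u^2/2$,

$$\int_Bf_n^*\chi(\tilde g/f_n^*)=\tfrac12\tau^2\|H_R\|^2+o(\tau^2).$$

For $u\ge0$ and $\frac12\le v\le2$ we have $|\chi(u)-\chi(v)|\le C|u-v|(1+\log^+u)$. This follows from the mean value theorem if $u\ge\frac14$, and from the boundedness of $\chi$ on $[0,2]$ otherwise. On $B$, $\log^+(f_n/f_n^*)\le C(1+|x|^2)$. By (19), replacing $\tilde g$ by $f_n$ changes the last integral by $o(\tau^2)$. ∎

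**Proof of Theorem 4.** We use the local theorem of Richter (1957, 1958). If $Y_1$ has an exponential moment and some $f_n$ is bounded, then

$$f_n(x)=(2\pi)^{-d/2}e^{-nI(\varepsilon x)}(1+o(1))$$

uniformly on any sequence of balls about zero of radius $o(\sqrt n)$.

Let $x=\xi_ny$ with $y$ bounded. Then $n(I-I_s)(\varepsilon x)=O(n^{-1/s})$, and $r_n(\varepsilon x)=W(0)+o(1)=\frac d2\log2\pi+o(1)$. Hence $\log f_n(x)=-W(x)+o(1)$, and

$$\log\big(f_n(x)/f_n^*(x)\big)=\tau(P_n-T)(\xi_ny)+o(1).$$

The polynomials $P_n-T$ have degree at most $s$ and tend to $H_R$, whose part of degree $s$ is $R$. Since $\tau\xi_n^s=1$, the right side tends to $R(y)$. ∎

**Proof of Theorem 5.** Write points as $(u,y)\in\mathbb R\times\mathbb R^k$, with $k=d-1$. For a small fixed $\lambda>0$ we prescribe

$$I_4=\tfrac12u^2+\tfrac12(1+\lambda u+\lambda^2u^2)|y|^2+\lambda^2|y|^4-\lambda^2u^4 .$$

By (5), this prescribes third and fourth cumulants of size $O(\lambda)$. There is a unique $h\in\mathcal P$ such that $\phi+h\mathbf 1_{\{|x|\le1\}}$ has the required moments of orders zero to four, and $h=O(\lambda)$. For small $\lambda$ this function is a density, which we take for $Y_1$. By uniqueness it is invariant under orthogonal maps of $y$. Its first coordinate has third moment zero.

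Setting $y=0$ shows that every $Q\in\mathcal C$ has $u^4$ coefficient at least $\lambda^2$. Since $\lambda^2u^4\in\mathcal C$, we get $Q^*=\lambda^2u^4$ and $P_n\to\lambda^2H_4(u)$. The unique minimizer $U^*$ shares the invariance, so

$$U^*=\alpha(u)+\beta(\varepsilon u)|y|^2+\gamma|y|^4,\qquad\alpha(u)=\sum_{j=0}^4a_ju^j .$$

By (10), the quadratic $\beta(v)$ tends coefficientwise to $(1+\lambda v+\lambda^2v^2)/2$, and

$$\gamma\sim\lambda^2\varepsilon^2,\qquad a_0=O(1),\qquad a_1\to0,\qquad a_2\to\tfrac12,\qquad a_3,\,a_4=o(\varepsilon^2).$$

In particular $c(1+v^2)\le\beta(v)\le C(1+v^2)$.

The marginal density of $u$ under $f_n^*$ is $p(u)=\exp\{-\alpha(u)+\zeta(\varepsilon u)\}$, where

$$\zeta=-\tfrac k2\log\beta+\omega(\gamma/\beta^2),\qquad\omega(r)=\log\int e^{-|y|^2-r|y|^4}dy .$$

The function $\omega$ is smooth on $[0,\infty)$. Hence the first four derivatives of $\zeta$ are bounded on $\mathbb R$, uniformly in $n$, and $\zeta'''(0)\to2k\lambda^3$.

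We claim that $a_4>0$ for large $n$. Suppose not. Since $e^\zeta$ decays only polynomially, the integrability of $p$ forces $a_4=a_3=0$ along a subsequence. There $p\le Ce^{-u^2/3}$, and $p$ tends to the standard normal density.

For $j=1,2,3$ and small $|\eta|$ we have $\eta u^j+\eta^2u^4\ge-1-u^2/4$. By dominated convergence, $\Lambda(U^*+\eta u^j+\eta^2u^4)$ is differentiable at $\eta=0$, and its derivative there must vanish. Thus the first three moments of $p$ are $0,1,0$, and $u^2-1$ is orthogonal under $p$ to $1$ and $u$. Now $p'/p=-a_1-2a_2u+\varepsilon\zeta'(\varepsilon u)$. Integrating by parts and expanding $\zeta'$, we obtain

$$0=\int(u^2-1)p'=\tfrac12\varepsilon^3\zeta'''(0)\int(u^4-u^2)p+O(\varepsilon^4)=(2k\lambda^3+o(1))\varepsilon^3 .$$

This contradiction proves the claim.

So $U^*_{[4]}$ is positive definite, and the moments match. By (16),

$$\int_{B^c}u^4f_n^*=(24\lambda^2+o(1))/n .$$

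On $|u|\le n$ we have $a_3u^3=o(u^2)$, and so $f_n^*\le Ce^{-c|x|^2}$. This part of the integral is negligible. On $|u|>n$ we use $f_n^*(u,y)\le f_n^*(u,0)e^{-c\varepsilon^2u^2|y|^2}$, which gives

$$\frac cn\le\sup f_n^*\cdot\int_n^\infty u^4(\varepsilon u)^{-k}du\le Cn^{5-k/2}\sup f_n^* .$$

Therefore $\sup f_n^*\ge cn^{k/2-6}=cn^{(d-13)/2}$. ∎

**Proof of Proposition 1.** The limit in (17) is $\frac12t^2(1-\kappa_3t/6)^2$. Its leading coefficient is positive, so the moments match. By (16),

$$\int_{B^c}x^4f_n^*=(\kappa_4-\tfrac83\kappa_3^2+o(1))/n.$$

Fix $\eta'\in(0,\eta)$. By (12) and (17), the integral of $(1+x^4)f_n^*$ over the part of $B^c$ where $|\varepsilon x-6/\kappa_3|>\eta'$ is negligible. On the remaining part, $x^4=n^2\{(6/\kappa_3)^4+O(\eta')\}$. Let $n\to\infty$ and then $\eta'\downarrow0$. ∎

**Proof of Theorem 7.** The proof of Lemma 2 applies to the $\Gamma_{n,k}$ with uniform constants. It produces forms $J_{n,k}=J_k+O(1/n)$. For $k\le m$, absorb $n(J_{n,k}-J_k)$ into $r_n$. For $m<k\le s$, we have $n(J_{n,k}-J_k)(\varepsilon x)=O(\varepsilon\tau|x|^k)$, which can be dropped within the error of Lemma 2. So that lemma holds as stated. The proofs of Lemma 3 and of Theorems 1 and 6 use nothing else about $X_n$, except Lemma 1 to pass from $g$ to $f_n$. ∎

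## Appendix B

For $d=1$, series inversion gives

$$I_4=\frac{t^2}2-\frac{\kappa_3t^3}6+\frac{3\kappa_3^2-\kappa_4}{24}t^4,\qquad J_5=-\frac{\kappa_5-10\kappa_3\kappa_4+15\kappa_3^3}{120}t^5 .$$

For symmetric distributions, $J_6=(10\kappa_4^2-\kappa_6)t^6/720$. The function $-I_4(t)/t^4$ is a concave quadratic in $1/t$ with supremum $(\kappa_4-\frac83\kappa_3^2)/24$. With (7) and Theorem 1, this gives (2) and (3).

- *Gamma with shape $\nu$.* With $v=t/\sqrt\nu$, we have $I=\nu\{v-\log(1+v)\}$ and $J_k=\nu(-v)^k/k$. For even $m$, the derivative $dI_m/dv=\nu v(1+v^{m-1})/(1+v)$ has the sign of $v$. Hence $I_m\ge0$.
- *Lognormal.* $\kappa_3^2=(e+2)^2(e-1)$ and $\kappa_4=e^4+2e^3+3e^2-6$.
- *Student's $t$ with 10 degrees of freedom.* The standardized fourth and sixth moments are 4 and 40, so $\kappa_4=1$ and $\kappa_6=10$.

## References

Barron, A.R., and C. Sheu. "Approximation of Density Functions by Sequences of Exponential Families." *Annals of Statistics* 19 (1991): 1347-1369.

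Bhattacharya, R.N., and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* New York: Wiley, 1976.

Bobkov, S.G., G.P. Chistyakov, and F. Götze. "Rate of Convergence and Edgeworth-type Expansion in the Entropic Central Limit Theorem." *Annals of Probability* 41 (2013): 2479-2512.

Boccelli, S., F. Giroux, and J.G. McDonald. "A Gallery of Maximum-Entropy Distributions: 14 and 21 Moments." arXiv:2402.18453, 2024.

Chavez, G.V., and R. Kleeman. "Near-Gaussian Entropic Functional Calculation and Density Estimation Using an Asymptotic Series." arXiv:1606.01382, 2016.

Daniels, H.E. "Saddlepoint Approximations in Statistics." *Annals of Mathematical Statistics* 25 (1954): 631-650.

Field, C.A., and F.R. Hampel. "Small-sample Asymptotic Distributions of M-estimators of Location." *Biometrika* 69 (1982): 29-46.

Harremoës, P. "Maximum Entropy and the Edgeworth Expansion." *IEEE Information Theory Workshop* (2005): 68-71.

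Hauck, C.D., C.D. Levermore, and A.L. Tits. "Convex Duality and Entropy-Based Moment Closures: Characterizing Degenerate Densities." *SIAM Journal on Control and Optimization* 47 (2008): 1977-2015.

Jaynes, E.T. "Information Theory and Statistical Mechanics." *Physical Review* 106 (1957): 620-630.

Junk, M. "Domain of Definition of Levermore's Five-Moment System." *Journal of Statistical Physics* 93 (1998): 1143-1167.

Junk, M. "Maximum Entropy for Reduced Moment Problems." *Mathematical Models and Methods in Applied Sciences* 10 (2000): 1001-1025.

Pollard, D. "Asymptotics for Least Absolute Deviation Regression Estimators." *Econometric Theory* 7 (1991): 186-199.

Richter, W. "Local Limit Theorems for Large Deviations." *Theory of Probability and its Applications* 2 (1957): 206-220.

Richter, W. "Multi-dimensional Local Limit Theorems for Large Deviations." *Theory of Probability and its Applications* 3 (1958): 100-106.

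Wu, X., and S. Wang. "Maximum Entropy Approximation of Small Sample Distributions." Working paper, Texas A&M University, 2006.
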